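\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Analysis of the Generalized Lasso with\\ Nonlinear Observations and Generative Priors}
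\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Scarlett (2020) showed that least squares over the range of an $L$-Lipschitz generative model with $k$ latent variables attains accuracy $\epsilon$ from roughly $\frac{k}{\epsilon^2}\log L$ Gaussian measurements, despite an unknown nonlinearity and adversarial corruption. Their proof combines three uniform estimates, each obtained by chaining. In this paper, we prove the theorem in about a page, using one scalar Bernstein inequality and one union bound. We reduce the error to a single random form that is affine in each of its two arguments, cover the range of the model by small $\ell_1$-balls, and test the form only at their vertices. The sample size and failure probability have the same scaling as before. The unspecified constant that the original proof places on the corruption level becomes $2+\epsilon$, and we show that no constant below $2$ is possible.
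\end{abstract}

\section{Introduction}

Compressive sensing seeks to recover a structured signal $\bx^*\in\bbR^n$ from a small number of inner products $\langle\ba_i,\bx^*\rangle$. When these are quantized or otherwise distorted, the data are commonly described by the \emph{single index model}
\begin{equation}\label{eq:model}
 y_i=f_i(\langle\ba_i,\bx^*\rangle),\qquad i=1,\ldots,m,
\end{equation}
in which the functions $f_i$ are unknown. Let $\bA$ be the matrix with rows $\ba_i^T$, and let $\tilde\by$ be a possibly corrupted version of $\by$. The generalized Lasso, or $\calK$-Lasso, ignores the distortion and fits a linear model over a set $\calK$ of plausible signals:
\begin{equation}\label{eq:lasso}
 \hat\bx\in\arg\min_{\bx\in\calK}\|\tilde\by-\bA\bx\|_2 .
\end{equation}

The main theorem of Liu and Scarlett~\cite{LS} bounds the error of this estimator when $\calK$ is the range of a Lipschitz generative model. Their argument controls three quantities uniformly over the possible error vectors $\bh$: the norm $\|\bA\bh\|_2$ from below, the same norm from above, and the correlation of $\bA\bh$ with the noise caused by the nonlinearity. We show that these three estimates can be replaced by a single finite family of scalar inequalities.

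\subsection{Related Work}

We first discuss existing analyses of the problem, and then the sources of the techniques that we use.

{\bf Nonlinear observations and generative priors:} Plan and Vershynin~\cite{PV} analyze \eqref{eq:lasso} for convex $\calK$. They view \eqref{eq:model} as a rescaled linear model whose noise is uncorrelated with $\ba_i$, and we adopt this viewpoint. Genzel~\cite{Gen} allows adversarial noise and other convex losses. Bora \emph{et al.}~\cite{BJPD} treat generative priors with linear observations. They establish the set-restricted eigenvalue condition (S-REC) by mapping a chain of latent nets through the generator. We map one net in the same way.

The proof in~\cite{LS} uses the S-REC, an upper counterpart of it, and a further chaining argument for the noise. Subsequent analyses have kept these tools. Liu and Han~\cite{LH} use a two-sided S-REC to study projected gradient descent, Liu and Liu~\cite{LL} use chaining for a one-step projection estimator, and Chen \emph{et al.}~\cite{CSNL} combine the S-REC with a bound on product processes to obtain uniform recovery.

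{\bf Proof techniques:} Keeping a negative quadratic term together with the noise term is a familiar device for least squares; see, for example, the offset processes of Liang, Rakhlin and Sridharan~\cite{LRS}. It is also known that a linear map which nearly preserves inner products on a set does so on its convex hull. This appears in Iwen and Roach~\cite[Lemma~3.2]{IR}, who build on Mahabadi \emph{et al.}~\cite{MMMR}. We apply that averaging argument locally, to each cell of a cover by $\ell_1$-balls, and to a form that includes the noise. The choice of $\ell_1$-balls has a linear precursor in~\cite{LS}, where H\"older's inequality handles the last link of the chain. We are not aware of an earlier analysis of \eqref{eq:lasso} that combines these ideas as we do.

\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:main}, we prove the main theorem of~\cite{LS} without chaining, restricted eigenvalue conditions, or any bound on a norm of $\bA$. The two textbook facts that we need are proved in Appendix~\ref{app:standard}, and Appendix~\ref{app:table} compares the proofs.
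\item In Section~\ref{sec:ext}, we show that the leading coefficient $2$ on the corruption level is optimal, and that the same proof accommodates representation error.
\item In Section~\ref{sec:uniform}, we deduce a uniform guarantee by one more union bound.
\end{itemize}

\subsection{Notation}

The Euclidean ball of radius $r$ in $\bbR^k$ is $B_2^k(r)$, the unit sphere of $\bbR^n$ is $\calS^{n-1}$, and $\be_1,\ldots,\be_n$ is the standard basis. A $\gamma$-net of a set is a subset that comes within Euclidean distance $\gamma$ of each of its points. For a random variable $X$, we put $\|X\|_{L^p}=(\bbE|X|^p)^{1/p}$. Throughout, $g\sim\calN(0,1)$.

\section{Problem Setup}\label{sec:setup}

We use the same normalization of the sub-Gaussian norm as~\cite{LS}.

\begin{definition}
The sub-Gaussian norm of $X$ is $\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}\|X\|_{L^p}$.
\end{definition}

With this normalization, $\|g\|_{\psi_2}\le1$. Our assumptions are also those of~\cite{LS}:
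\begin{itemize}
\item The vectors $\ba_i$ are i.i.d.\ $\calN(\mathbf 0,\bI_n)$. The $f_i$ are i.i.d.\ copies of a possibly random function $f$, and are independent of $\bA$.
\item Taking $g$ independent of $f$, we set $\mu=\bbE[f(g)g]$ and $\psi=\|f(g)\|_{\psi_2}$, and assume $0<\psi<\infty$.
\item The constraint set is $\calK=G(B_2^k(r))$, where $G:B_2^k(r)\to\bbR^n$ is $L$-Lipschitz.
\item The signal $\bx^*\in\calS^{n-1}$ is fixed, and $\mu\bx^*\in\calK$.
\item The observed vector $\tilde\by$ may depend arbitrarily on $\bA$ and $\by$, subject to
\begin{equation}\label{eq:corrupt}
 \|\tilde\by-\by\|_2\le\tau\sqrt m .
\end{equation}
\end{itemize}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds in the setting of Section~\ref{sec:setup}. Let $\epsilon\in(0,1]$, and suppose that
\begin{equation}\label{eq:hyp}
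 Lr\ge2\epsilon\psi n\qquad\text{and}\qquad m\ge\frac{Ck}{\epsilon^2}\log\frac{Lr}{\epsilon\psi}.
\end{equation}
Then, with probability at least $1-e^{-c\epsilon^2m}$, simultaneously for all $\tau\ge0$ and all $\tilde\by$ obeying \eqref{eq:corrupt}, every solution of \eqref{eq:lasso} satisfies
\begin{equation}\label{eq:bound}
 \|\hat\bx-\mu\bx^*\|_2\le\epsilon\psi+(2+\epsilon)\tau .
\end{equation}
\end{theorem}

This is \cite[Theorem~1]{LS} with the constant on $\tau$ and the range of $\epsilon$ made explicit. The bound is printed there as $\psi\epsilon+\tau$ for $\epsilon>0$, while the proof establishes $O(\psi\epsilon+\tau)$ for $\epsilon\in(0,1)$. The statement has to be read in the latter sense: Proposition~\ref{prop:sharp} below shows that it is false with coefficient exactly $1$ on $\tau$, and also false for unbounded $\epsilon$.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin by recording Bernstein's inequality and the volume bound for nets (see, e.g., \cite{Ver}).

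\begin{lemma}\label{lem:standard}
\emph{(a)} Let $X_1,\ldots,X_m$ be i.i.d.\ with $\|X_1\|_{L^p}\le Kp$ for all $p\ge1$. For $t\in(0,1]$,
\[
 \bbP\Big(\bbE X_1-\frac1m\sum_{i=1}^mX_i>tK\Big)\le e^{-t^2m/60}.
\]
\emph{(b)} For $\gamma>0$, the ball $B_2^k(r)$ has a $\gamma$-net with at most $(1+2r/\gamma)^k$ points.
\end{lemma}

Let $\bw=\by-\mu\bA\bx^*$. The only random quantity that we need to control is
\begin{equation}\label{eq:D}
 D(\bu,\bv)=\langle\bu,\bv\rangle-\frac1m\langle\bA\bu,\,\bA\bv-4\bw\rangle,
\end{equation}
which is linear in $\bu$ and affine in $\bv$.

\begin{lemma}\label{lem:pair}
There is an absolute constant $c_0>0$ such that, for fixed $\bu,\bv\in\bbR^n$ and $\eta\in(0,1]$,
\[
 \bbP\Big(D(\bu,\bv)>\eta\|\bu\|_2(\|\bv\|_2+\psi)\Big)\le e^{-c_0\eta^2m}.
\]
\end{lemma}

\begin{proof}
Let $X_i=\langle\ba_i,\bu\rangle(\langle\ba_i,\bv\rangle-4w_i)$. The component of $\ba_i$ orthogonal to $\bx^*$ is centered and independent of $w_i$, so $\bbE[w_i\ba_i]=\bbE[(f(g)-\mu g)g]\,\bx^*=\mathbf 0$. Thus $\bbE X_i=\langle\bu,\bv\rangle$ and $D(\bu,\bv)=\bbE X_1-\frac1m\sum_iX_i$.

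Since $|\mu|\le\|f(g)\|_{L^2}\le\sqrt2\,\psi$, we have $\|4w_i\|_{\psi_2}\le4(\psi+|\mu|)\le10\psi$. By Cauchy--Schwarz,
\[
 \|X_i\|_{L^p}\le\|\langle\ba_i,\bu\rangle\|_{L^{2p}}\,\|\langle\ba_i,\bv\rangle-4w_i\|_{L^{2p}}\le2p\,\|\bu\|_2(\|\bv\|_2+10\psi).
\]
Apply Lemma~\ref{lem:standard}(a) with $K=20\|\bu\|_2(\|\bv\|_2+\psi)$ and $t=\eta/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Step 1: A union bound over vertices.} Put $\delta=\frac{\epsilon\psi}{2}$ and $R=\frac{Lr}{\epsilon\psi}\ge2n$. By Lemma~\ref{lem:standard}(b), $B_2^k(r)$ has a $\frac{\delta}{L\sqrt n}$-net $M$ with $|M|\le(1+4R\sqrt n)^k\le(1+2R^2)^k\le R^{4k}$. For $\bz\in M$, let
\[
 V_\bz=\{G(\bz)-\mu\bx^*\pm\delta\be_j\,:\,1\le j\le n\}.
\]
The convex hull of $V_\bz$ is an $\ell_1$-ball of radius $\delta$. It has Euclidean diameter $\epsilon\psi$, and contains the concentric Euclidean ball of radius $\delta/\sqrt n$. As $G$ is $L$-Lipschitz, these hulls cover $\calK-\mu\bx^*$.

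Consider the event that
\begin{equation}\label{eq:event}
 D(\bu,\bv)\le\frac{\epsilon}{12}\|\bu\|_2(\|\bv\|_2+\psi)\qquad\text{for all }\bz\in M\text{ and }\bu,\bv\in V_\bz .
\end{equation}
It consists of at most $(2n)^2|M|\le R^{6k}$ inequalities. Take $c=c_0/288$ and $C=6/c$. By Lemma~\ref{lem:pair} and \eqref{eq:hyp}, the event fails with probability at most $R^{6k}e^{-2c\epsilon^2m}\le e^{-c\epsilon^2m}$. From now on we assume \eqref{eq:event}, and the argument is deterministic.

{\bf Step 2: Completing the square.} Write $\bh=\hat\bx-\mu\bx^*$, $\rho=\|\bh\|_2$ and $\bxi=\tilde\by-\by$. Since $\mu\bx^*$ is feasible, $\|\bw+\bxi-\bA\bh\|_2\le\|\bw+\bxi\|_2$, that is, $\|\bA\bh\|_2^2\le2\langle\bA\bh,\bw+\bxi\rangle$. Doubling this inequality and rearranging gives
\[
 \langle\bA\bh,\bA\bh-4\bw\rangle\le4\langle\bA\bh,\bxi\rangle-\|\bA\bh\|_2^2=4\|\bxi\|_2^2-\|\bA\bh-2\bxi\|_2^2\le4m\tau^2 .
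\]
By the definition of $D$, this says that
\begin{equation}\label{eq:basic}
 \rho^2\le4\tau^2+D(\bh,\bh).
\end{equation}

{\bf Step 3: Averaging.} We may assume $\rho>\max\{\epsilon\psi,2\tau\}$, as otherwise \eqref{eq:bound} already holds. By Step~1, $\bh$ is a convex combination $\sum_{\bu\in V_\bz}\lambda_\bu\bu$ for some $\bz\in M$, and each $\bu\in V_\bz$ has $\|\bu\|_2\le\rho+\epsilon\psi\le2\rho$. Because $D$ is affine in each argument, \eqref{eq:event} yields
\begin{equation}\label{eq:avg}
 D(\bh,\bh)=\sum_{\bu,\bv\in V_\bz}\lambda_\bu\lambda_\bv D(\bu,\bv)\le\frac{\epsilon}{12}\cdot2\rho\,(2\rho+\psi).
\end{equation}
Substitute this into \eqref{eq:basic}, use $4\tau^2\le2\tau\rho$, and divide by $\rho$ to obtain
\[
 \Big(1-\frac\epsilon3\Big)\rho\le2\tau+\frac{\epsilon\psi}{6}.
\]
For $\epsilon\in(0,1]$ we have $(1-\frac\epsilon3)^{-1}\le1+\frac\epsilon2\le\frac32$, and \eqref{eq:bound} follows.
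\end{proof}

\section{Variations and Extensions}\label{sec:ext}

The proof of the main theorem is now complete. In this section, we examine the form of its statement and relax one of its assumptions.

\subsection{The Coefficient of $\tau$ and the Range of $\epsilon$}

The following is proved in Appendix~\ref{app:sharp} using two planar examples.

\begin{proposition}\label{prop:sharp}
Even for $f(x)=x$, Theorem~\ref{thm:main} becomes false under either of the following changes, however large the constants in \eqref{eq:hyp} and however small $c>0$:
\begin{itemize}
\item[(i)] replacing $2+\epsilon$ in \eqref{eq:bound} by a constant $\alpha<2$;
\item[(ii)] allowing all $\epsilon>0$.
\end{itemize}
\end{proposition}

\subsection{Representation Error}

The case $\mu\bx^*\notin\calK$ is left for future work in~\cite{LS}, and is treated for a different estimator in~\cite{LL}. Our proof covers it with a change of notation.

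\begin{corollary}
In Theorem~\ref{thm:main}, drop the assumption $\mu\bx^*\in\calK$ and fix any $\bar\bx\in\calK$. Then the theorem holds with \eqref{eq:bound} replaced by
\[
 \|\hat\bx-\bar\bx\|_2\le\epsilon\psi+(2+\epsilon)\Big(\tau+\frac1{\sqrt m}\|\bA(\mu\bx^*-\bar\bx)\|_2\Big).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:pair} does not involve $\calK$. Keep $\bw$ and $D$, use $\bar\bx$ in place of $\mu\bx^*$ in the definitions of $V_\bz$ and $\bh$, and set $\bxi=\tilde\by-\by+\bA(\mu\bx^*-\bar\bx)$. Then $\tilde\by-\bA\bar\bx=\bw+\bxi$, so Steps 1--3 apply with $\|\bxi\|_2/\sqrt m$ in place of $\tau$.
\end{proof}

By Gaussian concentration, $\frac1{\sqrt m}\|\bA(\mu\bx^*-\bar\bx)\|_2\le2\|\mu\bx^*-\bar\bx\|_2$ with probability at least $1-e^{-m/2}$.

\section{Uniform Recovery Guarantees}\label{sec:uniform}

The observations of one signal can be regarded as corrupted observations of a nearby signal. To use this, suppose $\mu\ne0$, let $\calX=\calS^{n-1}\cap\frac1\mu\calK$, and write $f(\bA\bx)=(f_i(\langle\ba_i,\bx\rangle))_{i=1}^m$. Define
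\[
 \omega(\kappa)=\sup\Big\{\tfrac1{\sqrt m}\|f(\bA\bx_1)-f(\bA\bx_2)\|_2\,:\,\bx_1,\bx_2\in\calX,\ \|\bx_1-\bx_2\|_2\le\kappa\Big\}.
\]

\begin{corollary}
Let $C,c$ be as in the proof of Theorem~\ref{thm:main}, and let $0<\kappa\le\epsilon\le1$. Assume \eqref{eq:hyp} and $m\ge\frac{Ck}{\epsilon^2}\log\big(1+\frac{4Lr}{|\mu|\kappa}\big)$. With probability at least $1-e^{-c\epsilon^2m/2}$, for all $\bx^*\in\calX$, $\tau\ge0$ and $\tilde\by$ with $\|\tilde\by-f(\bA\bx^*)\|_2\le\tau\sqrt m$, every solution of \eqref{eq:lasso} satisfies
\[
 \|\hat\bx-\mu\bx^*\|_2\le3\epsilon\psi+(2+\epsilon)(\tau+\omega(\kappa)).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:standard}(b), $\frac1\mu\calK$ is covered by at most $(1+\frac{4Lr}{|\mu|\kappa})^k\le e^{c\epsilon^2m/2}$ balls of radius $\kappa/2$. Choosing a point of $\calX$ in each ball that meets $\calX$ gives a $\kappa$-net of $\calX$. With the stated probability, the conclusion of Theorem~\ref{thm:main} holds for every signal in this net. If $\bx_0$ is a net point within $\kappa$ of $\bx^*$, then $\tilde\by$ is a corruption of $f(\bA\bx_0)$ of level $\tau+\omega(\kappa)$. Apply \eqref{eq:bound} to $\bx_0$, and add $\|\mu\bx_0-\mu\bx^*\|_2\le\sqrt2\,\epsilon\psi$.
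\end{proof}

The local embedding property assumed in \cite[Section~5]{LS} gives $\omega(\kappa)=O(\kappa^\beta)$ with high probability, for some $\beta\in(0,1]$. For constant $\psi$, the choice $\kappa=\epsilon^{1/\beta}$ then yields the uniform error $O(\epsilon+\tau)$ obtained there. Our failure exponent is of order $\epsilon^2m$; we do not claim the exponent of order $m$ stated in \cite[Theorem~2]{LS}.

\section{Conclusion}

We have derived the recovery theorem of Liu and Scarlett from finitely many scalar inequalities, with the optimal leading coefficient on the corruption level. The generative model entered only through a cover of its range by small polytopes with few vertices, so the argument applies to any prior that admits such a cover.

\appendix

\section{Table Comparing the Proofs}\label{app:table}

The table lists the tasks in the two proofs. Lemma numbers in the middle column refer to~\cite{LS}.

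\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & Proof in~\cite{LS} & This paper\\
\midrule
Lower bound on $\|\bA\bh\|_2$ & S-REC, chained in~\cite{BJPD} (Lemma 1) & Part of $D$\\
Noise from the nonlinearity & Chaining (Lemma 3) & Part of $D$\\
Adversarial corruption & Upper S-REC, by chaining (Lemma 2) & Completing a square\\
Estimates at fixed vectors & Three (Lemmas 4, 7 and 8) & One (Lemma~\ref{lem:pair})\\
Passing to all of $\calK$ & Nets at many scales, plus a remainder & One net and \eqref{eq:avg}\\
\bottomrule
\end{tabular}
\end{center}

Since $\log n$ is dominated by $\log\frac{Lr}{\epsilon\psi}$, one could also shorten the original proof by rounding to a single fine net. That route still needs estimates on the net, followed by separate probabilistic bounds, such as on $\|\bA\|_{2\to2}$ and $\|\bA^T\bw\|_2$, to control the rounding errors. The identity in \eqref{eq:avg} is exact, so this second stage does not arise.

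\section{Proof of Lemma~\ref{lem:standard} (Standard Facts)}\label{app:standard}

(a) The case $K=0$ is trivial, so rescale to $K=1$. From $p!\ge(p/e)^p$ we get $\bbE|X_1|^p/p!\le e^p$. Hence, for $0<\lambda\le\frac1{2e}$,
\[
 \bbE e^{-\lambda X_1}\le1-\lambda\bbE X_1+\sum_{p\ge2}(e\lambda)^p\le\exp\big(-\lambda\bbE X_1+15\lambda^2\big).
\]
By independence and Markov's inequality, the probability in question is at most $e^{-m\lambda t+15m\lambda^2}$. Take $\lambda=t/30$.

(b) A maximal subset of $B_2^k(r)$ with pairwise distances exceeding $\gamma$ is a $\gamma$-net. The balls of radius $\gamma/2$ around its points are disjoint and lie in $B_2^k(r+\gamma/2)$. Comparing volumes gives the bound. \qed

\section{Proof of Proposition~\ref{prop:sharp} (Counterexamples)}\label{app:sharp}

In both parts, $n=2$, $\bx^*=\be_1$ and $f(x)=x$, so that $\mu=1$ and $0<\psi\le1$.

(i) Fix $\epsilon\in(0,1]$ so small that $\epsilon+\alpha(1+2\epsilon)<2$. Let $k=1$ and $G(z)=(\cos z,2\sin z)$, so that $L=2$, and take $r\ge\pi$ as large as the first hypothesis requires. Set $\tilde\by=-\epsilon\by$ and $\tau=1+2\epsilon$, and let $m\to\infty$.

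Almost surely $\frac1m\bA^T\bA\to\bI_2$. It follows that $\frac1{\sqrt m}\|\tilde\by-\by\|_2\to1+\epsilon<\tau$, so \eqref{eq:corrupt} eventually holds. Moreover, uniformly in $z$,
\[
 \frac1m\|\tilde\by-\bA G(z)\|_2^2\to\|G(z)+\epsilon\be_1\|_2^2=1+\epsilon^2+3\sin^2z+2\epsilon\cos z .
\]
The limit is minimized only when $G(z)=-\be_1$. By compactness of $\calK$, all solutions of \eqref{eq:lasso} converge to $-\be_1$, and their error tends to $2>\epsilon\psi+\alpha\tau$. The modified bound therefore fails with probability tending to one.

(ii) Let $k=2$, let $G$ be the identity on $B_2^2(r)$ with $r=\epsilon^2$, and take $m=1$ and $\tau=0$. As $\epsilon\to\infty$, we have $\frac{Lr}{\epsilon\psi n}\to\infty$ and $\frac k{\epsilon^2}\log\frac{Lr}{\epsilon\psi}\to0$, so both hypotheses hold for large $\epsilon$. The set $\bx^*+\ker\bA$ contains a line through $\bx^*$, and hence a point of norm $r$. This point has zero residual and so solves \eqref{eq:lasso}. Its error is at least $\epsilon^2-1$, which exceeds $\epsilon\psi$ for $\epsilon\ge2$. \qed

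\end{document}
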